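\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\PP}{\ensuremath{\mathrm{PP}}}
\newcommand{\RM}{\ensuremath{\mathrm{RM}}}

\title{When False-name-proof Hiring Must\\ Pay Losers or Randomize}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An auctioneer must buy a feasible set of a set system from selfish agents, none of whom has a monopoly. An agent may own several elements, cut them into pieces, and spread the pieces over her own identifier and false ones. Iwasaki, Kempe, Salek and Yokoo asked whether a false-name-proof mechanism can always buy a solution when agents own several elements.

In this model, we prove that the answer is no for deterministic, individually rational mechanisms that pay only winners, as soon as the set system has a minimal cut with three or more elements. Three parallel $s$-$t$ edges are enough. We assume nothing about efficiency, frugality, anonymity or continuity. A matching mechanism gives two exact characterizations. Among set systems closed under supersets, a mechanism with these properties exists precisely for vertex cover systems. Among path auctions, one exists precisely when the usable edges form a chain of cycles. Finally, we show that the obstruction disappears, for every set system, if the mechanism may pay losers, or if it may randomize and need only be false-name-proof in expectation.
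\end{abstract}

\section{Introduction}

A buyer in an electronic market often needs several suppliers at once, and can verify neither their costs nor their identities. The problem of \emph{hiring a team} \cite{AT,KKT} models such purchases. The suppliers own the elements of a set system, and the auctioneer needs one of its feasible sets. In a \emph{path auction} \cite{NR}, for instance, she needs an $s$-$t$ path in a network.

Iwasaki, Kempe, Salek and Yokoo \cite{IKSY} introduced false names to this problem. An agent can offer her elements under different identifiers (\emph{identifier splitting}), and can pretend that one element consists of several (\emph{self-division}). They gave two false-name-proof mechanisms. The mechanism MP always hires a team, but requires each agent to own just one element. The mechanism AP allows arbitrary ownership, but buys nothing if all teams exceed a reserve cost.

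They left open whether one mechanism can have both advantages, even for path auctions, and suggested that none may exist. The difficulty they identified is that truthful mechanisms are poorly understood when agents have several private parameters.

\subsection{Our contributions}

We study this question when the two manipulations can be combined freely. Call a mechanism \emph{standard} if it is deterministic, always hires a team in the absence of a monopoly, covers the winners' bids, and pays nothing to losers. A \emph{cut} is a set of elements that meets every feasible set.

Our main result (Theorem~\ref{thm:imp}) is that \emph{no standard mechanism is false-name-proof on a set system with a minimal cut of size at least three}. This holds for each such set system separately. It holds however large the payments are, and even if feasible sets may contain redundant elements. Each agent needs only one false name.

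We match this result with a mechanism \PP{} for cuts of size two, and so determine when a standard false-name-proof mechanism exists (Theorem~\ref{thm:char}). If supersets of feasible sets are feasible, one exists if and only if the feasible sets are the vertex covers of a graph. For a path auction, one exists if and only if the edges lying on $s$-$t$ paths form a chain of cycles.

Two requirements on a standard mechanism might look like technicalities, but the theorem needs both. For every set system, we give a false-name-proof mechanism that is standard except that it pays losers (Theorem~\ref{thm:ret}). It yields a randomized mechanism that pays only winners and is false-name-proof in expectation (Corollary~\ref{cor:rand}).

One point of modeling matters. The formal definition of self-division in \cite{IKSY} gives every piece a new identifier of its own. We also let an agent keep a piece under the identifier she already uses. The auctioneer cannot detect this move, AP withstands it, and our impossibility proof relies on it. Under the narrower definition, our theorem still covers all mechanisms that, like AP, see only each identifier's total bid on the pieces of each element. For them, the move amounts to identifier splitting. We make no impossibility claim for other mechanisms under that definition.

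\subsection{Related Work}

The closest work is \cite{IKSY}, which also proves an exponential lower bound on the frugality ratio of false-name-proof mechanisms. Du, Sami and Shi \cite{DSS} showed that path auctions with multiple ownership cannot be both efficient and false-name-proof, and that truthfulness is unattainable when bids carry no ownership information. Yokoo, Sakurai and Matsubara \cite{YSM} had proved the conflict with efficiency for combinatorial auctions. These results leave room for an inefficient, expensive mechanism that uses the reported ownership. Theorem~\ref{thm:imp} excludes all standard mechanisms of this kind.

More recently, Pan et al.\ \cite{PMSM} characterized the symmetric, non-wasteful, truthful and Sybil-proof mechanisms for a single good. Garimidi, Neuder and Roughgarden \cite{GNR} studied Sybils in the procurement of one divisible unit of work. In those settings, a bidder has one private parameter.

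Roberts \cite{Roberts} proved that truthful mechanisms with unrestricted valuations and at least three outcomes are affine maximizers. For restricted domains, characterizations typically need additional axioms \cite{LMN} or only two agents \cite{DS,CKV}. Our domain has three agents, and it admits truthful mechanisms that are not affine (Example~\ref{ex}). We use false-name-proofness itself to exclude such behavior. We then obtain linear prices by an additivity argument in the tradition of Roberts' theorem.

The mechanism \PP{} combines the exponential penalty of MP with the edge-threshold mechanisms of Minooei and Swamy \cite{MS} for vertex cover, which in turn draw on Kempe, Salek and Moore \cite{KSM}. The mechanism of Section~\ref{sec:ret} is a weighted VCG mechanism with particular weights and side payments.

\section{Preliminaries}

A \emph{set system} $(E,\F)$ consists of a finite set $E$ of elements and a nonempty family $\F\subseteq 2^E$ of feasible sets. Throughout, no element lies in all feasible sets. A cut is \emph{minimal} if no proper subset of it is a cut.

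An \emph{instance} divides every element into one or more \emph{pieces}, and assigns each piece to an \emph{identifier}. As in \cite{IKSY}, the pieces of an element are bought together or not at all. Thus, hiring $S\in\F$ means buying all pieces of all elements of $S$.

Let $E_i$ be the set of elements of which identifier $i$ holds a piece. We consider only \emph{monopoly-free} instances, in which no $E_i$ is a cut. Every piece has a private cost and a bid, both in $[0,\infty)$. We write $b_i(S)$ for the total bid of $i$ on her pieces of elements of $S$. If $S$ is hired, then $S\cap E_i$ is the \emph{bundle} of $i$. She \emph{wins} if it is nonempty, and \emph{loses} otherwise.

\begin{definition}
A mechanism is \emph{standard} if it is deterministic and satisfies the following on every monopoly-free instance and for all bids.
\begin{enumerate}
\item It hires some $S\in\F$, and makes a finite payment $p_i$ to each identifier.
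\item It is individually rational: $p_i\ge b_i(S)$.
\item It pays only winners: $p_i=0$ if $i$ loses.
\end{enumerate}
\end{definition}

\begin{definition}
In a \emph{manipulation}, an agent may subdivide her pieces, assign the resulting pieces to her own identifier and to unused identifiers, and bid arbitrarily. She chooses the names of these pieces and identifiers. Her \emph{profit} is the total payment to her identifiers, minus her true cost for the hired set. A mechanism is \emph{false-name-proof} if, in every monopoly-free instance and for all bids of the others, no manipulation gives an agent more profit than reporting her pieces and costs truthfully.
\end{definition}

Manipulations preserve monopoly-freeness. We let a mechanism know $(E,\F)$ and the element to which each piece belongs, which only strengthens an impossibility result. Our own mechanisms do not need this knowledge. They can group the reported pieces that lie in exactly the same feasible sets, and treat the groups as elements. Manipulations do not change the resulting set system.

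A network, directed or undirected, is a \emph{chain of cycles} if it has nodes $s=v_0,v_1,\dots,v_k=t$ and consists of two $v_{j-1}$-$v_j$ paths for each $j$, with all $2k$ paths edge-disjoint and internally node-disjoint. We call these paths \emph{sides}. Parallel edges are allowed in all networks. The feasible sets of a path auction are the simple $s$-$t$ paths.

\section{A Pairwise Penalty Mechanism}

We start with the cases in which a standard mechanism exists.

\subsection{The Mechanism \PP}

Let $H$ be a graph on the vertex set $E$. For an element $e$, let $k_e$ be the number of identifiers holding pieces of $e$, and $b_e$ the total bid on these pieces. The \emph{score} of $e$ is $\sigma_e=2^{k_e}b_e$.

The mechanism \PP{} sorts the elements by increasing score, breaking ties arbitrarily. It hires every element that precedes at least one of its neighbors in $H$. Let $\sigma_e^*$ be the largest score of a neighbor of $e$. For each hired element $e$, each identifier $i$ with $e\in E_i$ receives
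\[
2^{-k_e}\sigma_e^*-\big(b_e-b_i(\{e\})\big).
\]

\subsection{Analysis of \PP}

\begin{theorem}\label{thm:pp}
\PP{} is standard and false-name-proof when $\F$ is the family of vertex covers of $H$. It also gives a standard false-name-proof path auction on every chain of cycles.
\end{theorem}

\begin{proof}
The earlier endpoint of every edge of $H$ is hired, so the hired set is a vertex cover. For a chain of cycles, regard each side as one element, and let $H$ match the two sides of each cycle. Then exactly one side of each cycle is hired, so the hired set is a path. Losers are unpaid. Individual rationality follows from $\sigma_e\le\sigma_e^*$ for hired elements.

In both cases, the edges of $H$ are cuts. Hence the set $E_i$ of an agent is independent in $H$, and she has no influence on $\sigma_e^*$ for $e\in E_i$. Isolated elements are never hired, so fix a non-isolated $e\in E_i$. Let $c$ be her cost for $e$, and suppose that $k$ other identifiers bid a total of $\beta$ on $e$. A truthful report earns her
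\[
\max\big(0,\;2^{-(k+1)}\sigma_e^*-\beta-c\big)
\]
from $e$. Suppose that she instead uses $j\ge1$ identifiers on $e$, with total bid $y$. If $e$ is not hired, she earns nothing from it. Otherwise, her payment for $e$ is
\[
j\,2^{-(k+j)}\sigma_e^*-j\beta-(j-1)y\;\le\;2^{-(k+1)}\sigma_e^*-\beta .
\]
The truthful report is therefore optimal on all her elements simultaneously.
\end{proof}

\section{An Impossibility Theorem}

\begin{theorem}\label{thm:imp}
If $(E,\F)$ has a minimal cut with at least three elements, then no standard mechanism for $(E,\F)$ is false-name-proof. This remains true if a manipulation may use at most one additional identifier.
\end{theorem}

The proof studies a piece that either of two agents, $A$ or $B$, could have invented. Its payment grows without bound with the costs of a third agent $C$. To deter $A$, the mechanism has to take this payment out of $A$'s price. We will show that two of $A$'s prices are eventually linear in $C$'s bids, with one common slope. So that slope has to fall when the new piece appears. But a smaller slope shifts business from $A$ to $B$, and then $B$ wants to invent the piece.

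We use three familiar consequences of truthfulness for standard mechanisms. Fix an instance, an identifier, and the bids of all others.

\begin{description}
\item[Prices.] Her payment depends only on her bundle $U$, since otherwise she could misreport profitably. Call it $P(U)$, and put $P(U)=-\infty$ if she cannot obtain $U$. She receives a bundle that maximizes price minus bid.
\item[Pricing out.] By individual rationality, an element is not hired if her bid on it exceeds all of her finitely many prices. In particular, she can obtain $\emptyset$, and $P(\emptyset)=0$.
\item[Weak monotonicity.] If bids $y$ and $y'$ give her bundles $U$ and $U'$, then $(y-y')\cdot(\mathbf 1_U-\mathbf 1_{U'})\le0$.
\end{description}

\subsection{Reduction to Three Elements}

Let $\T$ be the set system on $\{1,2,3\}$ in which every nonempty set is feasible.

\begin{lemma}\label{lem:red}
Suppose that a set system with a minimal cut of size at least three has a standard false-name-proof mechanism. Then so does $\T$. The same holds if manipulations are limited to one additional identifier.
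\end{lemma}

\begin{proof}
Let $K=\{e_1,\dots,e_m\}$ be the cut. Given a monopoly-free instance $I$ of $\T$ with bids, and $M\in\mathbb N$, define an instance $I_M$ of the given system as follows. The elements $e_1,e_2,e_3$ have the pieces, identifiers and bids of $1,2,3$. Each element outside $K$ has its own dummy identifier, which bids $0$. If $m>3$, one further identifier $w$ holds $e_4,\dots,e_m$ and bids $M$ on each.

Since $K$ is minimal, $I_M$ is monopoly-free. It remains so if the elements of $w$ are given to any one identifier $i$ of $I$. In that merged instance, let $i$ have zero costs, and let $R_i$ be her truthful payment. She can produce $I_M$ by a manipulation, so her payment in $I_M$ lies in $[0,R_i]$ for every $M$. For large $M$, the identifier $w$ is priced out, so the hired set meets $\{e_1,e_2,e_3\}$.

Fix a nonprincipal ultrafilter on $\mathbb N$. On input $I$, output the limits along this ultrafilter of the hired subset of $\{e_1,e_2,e_3\}$ and of the payments. The limit set is nonempty and the limit payments are finite. Each remaining requirement, including each incentive constraint, is a weak inequality or an equality involving at most two inputs. It holds for every $M$, and hence in the limit.
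\end{proof}

Assume from now on, for a contradiction, that $\T$ has a standard mechanism that is false-name-proof against one additional identifier.

\subsection{Prices in a Triangle}

In the instance $X$, each element has two pieces, with the following holders and bids.
\[
\begin{array}{c|ccc}
 & \text{element }1&\text{element }2&\text{element }3\\ \hline
A & - & a_2 & a_3\\
B & b_1 & - & b_3\\
C & c_1 & c_2 & -
\end{array}
\]
Write $a=(a_2,a_3)$, $b=(b_1,b_3)$ and $c=(c_1,c_2)$. The instance $Z$ has one more piece of element $3$, held by a new identifier $z$. Both $A$ and $B$ can turn $X$ into $Z$.\footnote{In a network, a mechanism might also see the order of the pieces along an edge. In that case, let element $3$ of $X$ consist of three pieces held by $A,B,A$, the last with cost and bid fixed at $0$. Put the piece of $z$ between the first two, and the extra piece of Lemma~\ref{lem:basic}(b) between the last two. On elements $1$ and $2$, put the extra piece in the middle. Every added piece is then adjacent to both agents who might have invented it, and the proof is unchanged.}

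Lemmas~\ref{lem:basic}--\ref{lem:lin} apply both to $X$ and to $Z$ with the bid of $z$ fixed at $0$. Their proofs make no use of $z$. They therefore remain valid under every permutation of the elements, if the agents $A,B,C$, who miss the elements $1,2,3$ respectively, are permuted accordingly.

\begin{example}\label{ex}
Truthfulness alone does not force an affine mechanism on $X$. Let $r_j$ be the larger bid of the agent who misses element $j$. Hire $j$ if both bids on it are at most $r_j$, and then pay $r_j$ to each of its two holders. This is truthful. It always hires something, because the agent with the largest bid overall has her missing element hired.
\end{example}

We call the hired set the \emph{outcome}. Let $P_A,P_B,P_C$ be the agents' prices, and define the \emph{stand-alone price}
\[
\pi_{A2}(b,c)=\max\big(0,P_A(\{2\})\big).
\]
It is the profit of a truthful $A$ whose cost is $0$ for element $2$ and sufficiently large for element $3$. Define $\pi_{A3},\pi_{B1},\pi_{B3},\pi_{C1},\pi_{C2}$ in the same way. Whenever element $3$ is not hired, element $2$ is hired if $a_2<\pi_{A2}(b,c)$, and is not hired if $a_2>\pi_{A2}(b,c)$. The same holds for element $1$, with $b_1$ and $\pi_{B1}(a,c)$.

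Write $c\prec c'$ if $c_2<c_2'$ and $c_2-c_1<c_2'-c_1'$. Two cases of weak monotonicity will recur. In each, only one agent changes her bids.
\begin{description}
\item[(M1)] If the outcome at $c$ is $\{1\}$, $c\prec c'$, and element $3$ is not hired at $c'$, then the outcome at $c'$ is $\{1\}$.
\item[(M2)] Suppose that an agent receives both her elements. If she strictly lowers her bid on element $j$ and does not raise her other bid, then $j$ is still hired.
\end{description}

\begin{lemma}\label{lem:basic}
(a) If $c\prec c'$, then $\pi_{A2}(b,c)\ge\pi_{A2}(b,c')$.

(b) For all bids, $a_2\le\pi_{A2}(b,c)$ or $b_1\le\pi_{B1}(a,c)$.
\end{lemma}

\begin{proof}
(a) Otherwise, choose $a_2$ strictly between the two prices, and $a_3$ large enough to price out element $3$ at both $c$ and $c'$. The outcome at $c$ is $\{1\}$, while element $2$ is hired at $c'$. This contradicts (M1).

(b) Add a piece to element $3$ under a new identifier, with a bid that prices out element $3$. Then element $1$ or element $2$ is hired. If element $2$ is hired, $A$ has the bundle $\{2\}$ and is paid at least $a_2$. She could have added the piece herself. With cost $0$ for element $2$ and a large cost for element $3$, this manipulation earns her at least $a_2$. Hence $\pi_{A2}(b,c)\ge a_2$. If element $1$ is hired, the same argument applies to $B$.
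\end{proof}

\subsection{Dependence on Other Bids}

The price $\pi_{A2}$ concerns outcomes without element $3$, yet it could depend on $b_3$, as it does in Example~\ref{ex}. The next lemma shows that a robust dependence of this kind guarantees $B$ a positive price whatever $C$ bids. We then show that no such guarantee is possible. The countable exceptional sets below serve to avoid ties.

\begin{lemma}\label{lem:dep}
Fix $u\ge0$ and $0\le s<t$. For all $b_1>0$ outside a countable set, the following holds. If
\[
\pi_{A2}\big(b,(u,s)\big)<\pi_{A2}\big(b',(u,t)\big)
\]
for some $b=(b_1,b_3)$ and $b'=(b_1,b_3')$, then there is an $L$ such that $\pi_{B1}(a,c)\ge b_1$ for all $c$ and all $a$ with $a_2\ge L$.
\end{lemma}

\begin{proof}
Let $\eta=(t-s)/5$. For $n\ge0$, define the following bids for $C$:
\[
v_n=(u+n\eta,\;s+\eta),\qquad w_n=(u+(n+2)\eta,\;s+4\eta).
\]
Exclude the countably many values $b_1=\pi_{B1}(a,c)$ with $a$ rational and $c$ one of these points. Choose a rational $\alpha$ strictly between the two prices in the hypothesis. We claim that $\pi_{A2}(b,v_N)\le\alpha$ for every $N$.

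Let $A$ bid $(\alpha,a_3)$. Here $a_3$ is rational and large enough to price out element $3$ whenever $B$ bids $b$ or $b'$ and $C$ bids $(u,s)$, $v_n$ or $w_n$ with $n\le N$. At each such $v_n$ or $w_n$, element $1$ is hired exactly if $b_1<\pi_{B1}(a,c)$. So it is hired under $b$ if and only if it is hired under $b'$.

The outcome at $(b,(u,s))$ is $\{1\}$. By (M1), so is the outcome at $(b,v_0)$. Suppose that the outcome at $(b,v_n)$ is $\{1\}$, where $n<N$.
\begin{enumerate}
\item As $v_n\prec w_n$, the outcome at $(b,w_n)$ is $\{1\}$. So element $1$ is hired at $(b',w_n)$.
\item As $w_n\prec(u,t)$, Lemma~\ref{lem:basic}(a) gives $\pi_{A2}(b',w_n)>\alpha$. So the outcome at $(b',w_n)$ is $\{1,2\}$.
\item Both coordinates of $v_{n+1}$ are smaller than those of $w_n$. By (M2), element $1$ is hired at $(b',v_{n+1})$, and hence at $(b,v_{n+1})$.
\item The outcome at $(b,v_{n+1})$ is not $\{1,2\}$, since (M2) would then force element $2$ to be hired at $(b,(u,s))$. So it is $\{1\}$.
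\end{enumerate}
By induction, the outcome at $(b,v_N)$ is $\{1\}$, which proves the claim.

Now take any $a$ with $a_2\ge\alpha+1$. Lemma~\ref{lem:basic}(b) gives $\pi_{B1}(a,v_N)\ge b_1$ for all $N$. For any $c$ and large $N$, Lemma~\ref{lem:basic}(a) with elements $1$ and $2$ exchanged gives $\pi_{B1}(a,c)\ge\pi_{B1}(a,v_N)$.
\end{proof}

\begin{lemma}\label{lem:floor}
If $b_3>0$, then $\inf_c\pi_{A2}(b,c)=0$.
\end{lemma}

\begin{proof}
Suppose that $\pi_{A2}(b,c)>\varepsilon>0$ for all $c$. We first show that this guarantee spreads to all three agents.

With any bid $(\varepsilon,a_3)$, agent $A$ wins for every $c$. If $c_2$ prices out element $2$, her bundle must be $\{3\}$, and so $\pi_{A3}(b,c)\ge a_3$. Thus, for every $c_1$, the price $\pi_{A3}(b,(c_1,c_2))$ is unbounded in $c_2$. In particular, it exceeds $\pi_{A3}((b_1,0),(c_1,0))$ for some $c_2$. Apply Lemma~\ref{lem:dep} with elements $2$ and $3$ exchanged and $(u,s,t)=(b_1,0,b_3)$. It applies to arbitrarily large $c_1$, and therefore
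\begin{equation}\label{eq:g1}
\pi_{C1}\to\infty\ \text{ as }a_3\to\infty,\ \text{ uniformly in the other bids.}
\end{equation}
In particular, $\inf_{b'}\pi_{C1}(a,b')>0$ for some $a$ with $a_2>0$. This is our original supposition, relabeled by $1\mapsto3\mapsto2\mapsto1$ and $A\mapsto C\mapsto B\mapsto A$. Repeating the argument twice gives
\begin{align}
\pi_{B3}&\to\infty\ \text{ as }c_2\to\infty,\ \text{ uniformly in the other bids,}\label{eq:g2}\\
\pi_{A2}&\to\infty\ \text{ as }b_1\to\infty,\ \text{ uniformly in the other bids.}\label{eq:g3}
\end{align}

We now show that (\ref{eq:g1})--(\ref{eq:g3}) are inconsistent. Choose new bids in the following order.
\begin{enumerate}
\item Choose $b_3>0$ different from every finite value that $P_B(\{1,3\})-P_B(\{1\})$ takes at rational $(a,c)$. Put $b^\circ=(0,b_3)$, and choose a rational $r>\pi_{A2}(b^\circ,(1,0))$.
\item By (\ref{eq:g3}), choose $b=(b_1,b_3)$ with $b_1>0$ and $\pi_{A2}(b,\cdot)>r+1$.
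\item By (\ref{eq:g1}), choose $L>0$ such that $\pi_{C1}>1$ whenever $a_3\ge L$.
\item By (\ref{eq:g2}), choose $c=(1,c_2)$ with $c_2>0$ rational and $\pi_{B3}(\cdot,c)>b_3$. Make $c_2$ large enough to price out element $2$ when $B$ bids $b$ and $A$ bids $(0,0)$ or $(r,L)$.
\end{enumerate}
By Lemma~\ref{lem:basic}(a), we have $\pi_{A2}(b^\circ,c)<r$.

Fix $(b,c)$, and let $a_2\in\{r,r+1\}$ and $a_3\ge L$. Each agent has a stand-alone price above the corresponding bid. So all three agents win, and at least two elements are hired. Agent $A$ does not receive $\{2,3\}$, by (M2) and because element $2$ is not hired at $a=(0,0)$. The outcome is therefore $\{1,2\}$ or $\{1,3\}$.

At $a=(r,L)$, the outcome is $\{1,3\}$. Hence $\delta=P_A(\{3\})-P_A(\{2\})$ is finite and at least $L-r$. Choose a rational $a_3\in(\delta+r,\delta+r+1)$ that differs from $A$'s price for $\{3\}$ at $(b^\circ,c)$. The outcome is $\{1,2\}$ at $a=(r,a_3)$, and $\{1,3\}$ at $a=(r+1,a_3)$.

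In both of these profiles, let $B$ change her bid from $b$ to $b^\circ$. By weak monotonicity, she keeps element $1$. Her preference between $\{1\}$ and $\{1,3\}$ is unchanged, and it is strict by the choice of $b_3$. So she keeps her bundle.

Thus, at $(b^\circ,c)$, element $3$ is not hired when $A$ bids $(r,a_3)$. As $r>\pi_{A2}(b^\circ,c)$, her bundle is then empty. When she bids $(r+1,a_3)$, her bundle contains element $3$. It cannot be $\{2,3\}$, by (M2). It cannot be $\{3\}$ either, for then its price would be both at most $a_3$ and at least $a_3$. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:ind}
Fix $b_1>0$. For all but countably many $\theta\in\mathbb R$, all but countably many $b_3>0$ have the following property: for every positive $c_1\in\theta+\mathbb Q$, the price $\pi_{A3}(b,(c_1,c_2))$ does not depend on $c_2$.
\end{lemma}

\begin{proof}
Consider Lemma~\ref{lem:dep} with elements $2$ and $3$ exchanged and $u=b_1$. Its conclusion would give $\inf_{b'}\pi_{C1}(a,b')>0$ for some $a$ with $a_2>0$. This is impossible by Lemma~\ref{lem:floor}, relabeled. So there is a countable set $N$ such that, for all positive $c_1\notin N$ and all rational $0\le s<t$,
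\[
\sup_{c_2}\pi_{A3}\big((b_1,t),(c_1,c_2)\big)\le\inf_{c_2}\pi_{A3}\big((b_1,s),(c_1,c_2)\big).
\]
By Lemma~\ref{lem:basic}(a), $\pi_{A3}$ is nonincreasing in $b_3$. Inserting two rationals between $s$ and $t$ extends the inequality to all real $0\le s<t$.

For fixed $c_1\notin N$, the open intervals between the infimum and the supremum over $c_2$ are thus disjoint for different $b_3$. All but countably many of them are empty. Now take any $\theta\notin N+\mathbb Q$, and exclude the exceptional $b_3$ for each positive $c_1\in\theta+\mathbb Q$.
\end{proof}

\subsection{Linearity of Prices}

\begin{lemma}\label{lem:lin}
Let $b_1,b_3>0$ and $G=\theta+\mathbb Q$. Suppose that $\pi_{A3}(b,c)=Q(c_1)$ for all positive $c_1\in G$ and all $c_2$. Then there are $\lambda>0$, $\tau_0,d_0\ge0$ and $\kappa,\kappa'\in\mathbb R$ such that, when $B$ bids $b$:
\begin{enumerate}
\item[(a)] if $c_1,c_2\ge\tau_0$, $a_2\ge1$, and element $2$ is hired, then the outcome is $\{2\}$;
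\item[(b)] $\pi_{A2}(b,c)=\lambda(c_1-c_2)+\kappa$ whenever $c_2\ge\tau_0$ and $c_1-c_2>d_0$;
\item[(c)] $Q(t)=\lambda t+\kappa'$ for all sufficiently large $t\in G$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write
\[
p(c)=\pi_{A2}(b,c),\qquad D(c)=\pi_{A3}(b,c)-p(c),\qquad d(c)=c_1-c_2 .
\]
We show that $p$ is monotone in $c_1-c_2$, and that $D$ is monotone in $c_2$. Their sum depends only on $c_1$, and this will force linearity.

\emph{Step 1: large bids of $C$.}
By Lemmas~\ref{lem:floor} and~\ref{lem:basic}(a), there is a $c^\circ$ with $p(c^\circ)<1$ such that $c_2^\circ$ exceeds all prices of $C$ at $a=(0,0)$. By (M2), $A$ never receives $\{2,3\}$ if $c_2\ge c_2^\circ$ and $a_2>0$. So for $a_2\ge1$, element $2$ is not hired at $c^\circ$. By (M2) again, $C$ then does not receive $\{1,2\}$ at any $c$ that exceeds $c^\circ$ in both coordinates. This proves (a) for every $\tau_0>\max(c_1^\circ,c_2^\circ)$.

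For any fixed $a=(0,a_3)$, agent $C$ loses once both her bids are large. The outcome is then $\{3\}$, so $P_A(\{3\})-a_3\ge p(c)$. Hence $D(c)\to\infty$ as $\min(c_1,c_2)\to\infty$. Enlarge $\tau_0$ so that $D>0$ on $\Omega=[\tau_0,\infty)^2$. Comparing $A$'s profits from $\{2\}$ and $\{3\}$ shows that, for $c\in\Omega$ and $1\le a_2<p(c)$,
\begin{equation}\label{eq:diag}
\begin{aligned}
a_3-a_2>D(c)&\ \Longrightarrow\ \text{the outcome is }\{2\},\\
a_3-a_2<D(c)&\ \Longrightarrow\ \text{element $2$ is not hired.}
\end{aligned}
\end{equation}

\emph{Step 2: $p$ is monotone in $d(c)$.}
For $d\ge0$, put $\varphi(d)=p(\tau_0+d,\tau_0)$. We have $\varphi(d)\to\infty$. Indeed, suppose that $\varphi(d)\le R$ for arbitrarily large $d$, and let $a=(R+1,1)$. Lemma~\ref{lem:basic}(b) gives $\pi_{B1}(a,(\tau_0+d,\tau_0))\ge b_1$ for these $d$. With elements $1$ and $2$ exchanged, Lemma~\ref{lem:basic}(a) then gives $\inf_c\pi_{B1}(a,c)\ge b_1$, contradicting Lemma~\ref{lem:floor}. Fix $d_0\ge0$ with $\varphi(d_0)>1$.

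If $c,c'\in\Omega$ satisfy $p(c)>1$ and $d(c)<d(c')$, then $p(c)\le p(c')$. Otherwise, choose $a_2\ge1$ with $p(c')<a_2<p(c)$, and price out element $3$ with $a_3$. The outcome is $\{2\}$ at $c$, by (a), and $\{1\}$ at $c'$. Weak monotonicity for $C$ gives $d(c')\le d(c)$, a contradiction. Consequently, for $c\in\Omega$,
\begin{equation}\label{eq:sand}
1<\varphi(d)\le p(c)\le\varphi(d')\qquad\text{whenever }d_0\le d<d(c)<d'.
\end{equation}

\emph{Step 3: $D$ is monotone in $c_2$.}
Let $c^*=(\tau_0+d_0,\tau_0)$. Choose $\tau_1\ge\tau_0$ such that $D>D(c^*)$ on $[\tau_1,\infty)^2$. We claim that
\begin{equation}\label{eq:D}
D(c')\le D(c)\qquad\text{whenever }\tau_1\le c_2'<c_2\text{ and }d(c),d(c')>d_0 .
\end{equation}
Otherwise, let $A$ bid $(1,a_3)$ with $D(c)<a_3-1<D(c')$. By (\ref{eq:diag}), the bundle of $C$ is $\{2\}$ at both $c$ and $c^*$, and is $\emptyset$ or $\{1\}$ at $c'$. If it is $\emptyset$, weak monotonicity between $c$ and $c'$ gives $c_2\le c_2'$. If it is $\{1\}$, weak monotonicity between $c^*$ and $c'$ gives $d(c')\le d_0$. Both are false.

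\emph{Step 4: comparing increments.}
Let $d,d'>d_0$, and let $t,t'\in G$ be at least $\tau_1+\max(d,d')+1$, with $t'-t<d'-d$. For small $\varepsilon>0$, the points $c=(t,t-d-\varepsilon)$ and $c'=(t',t'-d'+\varepsilon)$ satisfy the conditions of (\ref{eq:D}). Together with (\ref{eq:sand}), this gives
\[
Q(t')-Q(t)\le p(c')-p(c)\le\varphi(d')-\varphi(d).
\]
Write $\Delta_h(t)=Q(t+h)-Q(t)$. We use the last inequality once as stated, and once with $d$ and $d'$ exchanged. For $d_0<d<d'$, rationals $0<h<d'-d<h'$, and all $t,t'\in G$ that are at least $\tau_1+d'+1$, we obtain
\begin{equation}\label{eq:inc}
\Delta_h(t)\le\varphi(d')-\varphi(d)\le\Delta_{h'}(t').
\end{equation}

Let $G'=G\cap[\tau_1+d_0+3,\infty)$. Taking $d=d_0+1$ in (\ref{eq:inc}) shows that
\[
\Delta_h(t)\le\Delta_{h'}(t')\qquad\text{for all }t,t'\in G'
\]
whenever $0<h<h'\le1$ are rational. Cutting both intervals into the same number of equal parts extends this to all rationals $0<h<h'$.

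Fix $t^*\in G'$ and put $\lambda=\Delta_1(t^*)$. Let $t\in G'$, let $h>0$ be rational, and let $m,n$ be positive integers with $h<m/n$. Choose a rational $\ell\in(nh,m)$. Cutting $[t^*,t^*+\ell]$ into $n$ equal parts, and then into $m$ equal parts, gives
\[
n\,\Delta_h(t)\le\Delta_\ell(t^*)\le m\lambda .
\]
If $h>m/n$, the same argument gives $n\Delta_h(t)\ge m\lambda$. Letting $m/n$ tend to $h$ yields $\Delta_h(t)=\lambda h$, which proves (c).

Now (\ref{eq:inc}) gives $\varphi(d')-\varphi(d)=\lambda(d'-d)$ for $d_0<d<d'$, and (\ref{eq:sand}) gives (b). Finally, $\lambda>0$ because $\varphi$ is unbounded.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:imp}}

By Lemma~\ref{lem:red}, it suffices to reach a contradiction for $\T$. Superscripts indicate the instance. Choose $b_1>0$ different from $\pi^X_{B1}(a,c)$ for all rational $(a,c)$. By Lemma~\ref{lem:ind}, we can choose $\theta$ and $b_3$ so that Lemma~\ref{lem:lin} applies to both $X$ and $Z$. Let $\lambda^X$ and $\lambda^Z$ be the two slopes.

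\emph{Deterring $A$ requires $\lambda^Z<\lambda^X$.}
Fix $\zeta>0$. In $Z$, let the bids be $a=(0,0)$, $b$, and $c=(t,t)$. For large $t$, agent $C$ is priced out whether $z$ bids $0$ or $\zeta$, so the outcome is $\{3\}$ in both cases. Hence $z$ is paid at least $\zeta$ even when it bids $0$. With that bid of $z$, agent $A$ is paid $\pi^Z_{A3}(b,c)$.

In $X$, let $A$ have cost $0$ for element $3$ and a large cost for element $2$. Her truthful profit is $\pi^X_{A3}(b,c)$. By inventing $z$, she can collect both of the payments above. Therefore
\[
\pi^X_{A3}(b,(t,t))\ \ge\ \pi^Z_{A3}(b,(t,t))+\zeta\qquad\text{for all large }t .
\]
Since $\zeta$ was arbitrary, Lemma~\ref{lem:lin}(c) implies $\lambda^X>\lambda^Z$.

\emph{Then $B$ cannot be deterred.}
By Lemma~\ref{lem:lin}(b), there are a rational $c$, with both coordinates above the thresholds $\tau_0$ of both instances, and a rational $a_2\ge1$ such that
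\[
\pi^Z_{A2}(b,c)<a_2<\pi^X_{A2}(b,c).
\]
Choose a rational $a_3$ that prices out element $3$ in both instances. In $Z$, the outcome is $\{1\}$, and $B$ is paid at least $b_1$. She can produce this situation from $X$ by inventing $z$. Hence $\pi^X_{B1}(a,c)\ge b_1$, and the inequality is strict by the choice of $b_1$.

So element $1$ is hired in $X$ at $(a,b,c)$. Element $2$ is hired as well, because $a_2<\pi^X_{A2}(b,c)$. This contradicts Lemma~\ref{lem:lin}(a). \qed

\subsection{Two Characterizations}

\begin{theorem}\label{thm:char}
(a) Let $\F$ be closed under supersets. A standard false-name-proof mechanism exists if and only if $\F$ is the family of vertex covers of a graph on $E$.

(b) Consider an $s$-$t$ path auction in a directed or undirected network in which no edge lies on all $s$-$t$ paths. A standard false-name-proof mechanism exists if and only if the edges that lie on simple $s$-$t$ paths form a chain of cycles.
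\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{thm:pp}; edges that lie on no path are ignored. For necessity, Theorem~\ref{thm:imp} lets us assume that all minimal cuts have exactly two elements.

(a) Let $H$ have the minimal cuts as its edges. Since $\F$ is closed under supersets, $S$ is feasible if and only if $E\setminus S$ is not a cut. This says exactly that $S$ is a vertex cover of $H$.

(b) By Menger's theorem, there are two edge-disjoint $s$-$t$ paths. Choose such paths $P_1,P_2$ with the fewest edges in total. They visit their common nodes in the same order. Otherwise their union, oriented along the paths, contains a directed cycle, and deleting it leaves a flow of value two with fewer edges. So $P_1\cup P_2$ is a chain of cycles.

Let $e$ lie on a simple $s$-$t$ path $P$. The set $(E\setminus P)\cup\{e\}$ is a cut, and every minimal cut inside it contains $e$. Such a minimal cut has two edges and meets both $P_1$ and $P_2$. Hence $e\in P_1\cup P_2$.
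\end{proof}

\section{A Weighted Mechanism with Retainers}\label{sec:ret}

We next show that Theorem~\ref{thm:imp} fails if losers may be paid, or if incentives need only hold in expectation. We make no claim about the frugality or the running time of these mechanisms.

\subsection{The Mechanism \RM}

For nonempty $U\subseteq E$, let $N(U)$ be the number of identifiers $i$ with $U\subseteq E_i$. Define
\[
\mu(U)=2^{-N(U)},\qquad \mu_i=\mu(E_i),\qquad \rho_i=\sum_{\emptyset\ne U\subsetneq E_i}\mu(U).
\]
Fix offsets $\gamma(S)\ge0$ for $S\in\F$ that do not depend on the reports, for instance $\gamma=0$. Put
\[
W(S)=\gamma(S)+\sum_i\frac{b_i(S)}{\mu_i},\qquad L_i=\min\{W(S):S\in\F,\ S\cap E_i=\emptyset\}.
\]
The mechanism \RM{} hires a set $S^*$ minimizing $W$, and pays
\[
p_i=b_i(S^*)+\mu_i\big(L_i-W(S^*)\big)+\rho_iL_i .
\]
The first two terms are the weighted VCG payment, and vanish for losers. The last term is a \emph{retainer}, paid to winners and losers alike.

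\subsection{Analysis of \RM}

\begin{theorem}\label{thm:ret}
For every set system, \RM{} is false-name-proof, is individually rational, and hires a team on every monopoly-free instance. It may pay losers.
\end{theorem}

\begin{proof}
Individual rationality follows from $L_i\ge W(S^*)\ge0$. Fix an agent $i$ with true cost $c(S)$ for the set $S$. Write $V=E_i$, $L=L_i$, and $R(S)=W(S)-b_i(S)/\mu_i$. Her truthful profit is
\begin{equation}\label{eq:truth}
\rho_iL+\max_{S\in\F}\big[\mu(V)(L-R(S))-c(S)\big]\ \ge\ \rho_iL .
\end{equation}

Consider a manipulation, and mark the resulting quantities with primes. For nonempty $U\subseteq V$, let $n(U)$ be the number of her identifiers $j$ with $U\subseteq E_j$. Then $N'(U)=N(U)-1+n(U)$, and so
\begin{equation}\label{eq:half}
n(U)\,\mu'(U)=n(U)\,2^{1-n(U)}\mu(U)\le\mu(U).
\end{equation}
For $U\not\subseteq V$, the count $N(U)$ does not change. If a feasible set $S$ avoids $V$, every identifier $h$ with a piece in $S$ has $E_h\not\subseteq V$, so $W'(S)=W(S)$. Hence $L_j'\le L$ for each of her identifiers $j$.

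Let $S$ be the set now hired, and let $R'(S)$ be $W'(S)$ without the terms of her identifiers. Her identifier $j$ is paid at most $\mu_j'(L-R'(S))+\rho_j'L$. We drop the term $R'(S)\ge0$ for each $j$ with $E_j\ne V$, and sum over $j$. Her total payment is at most
\[
n(V)\mu'(V)\big(L-R'(S)\big)+L\sum_{\emptyset\ne U\subsetneq V}n(U)\mu'(U).
\]
By (\ref{eq:half}), the second term is at most $\rho_iL$. If $n(V)=0$, her profit is thus at most (\ref{eq:truth}).

If $n(V)\ge1$, then no count $N(U)$ has decreased, so $R'(S)\ge R(S)$. Also, $L\ge W'(S)\ge R'(S)$. By (\ref{eq:half}), the first term is at most $\mu(V)(L-R(S))$. Again, her profit is at most (\ref{eq:truth}).
\end{proof}

Rescaling payments, a standard device for randomized mechanisms \cite{LS,MS}, moves the retainer to the event that the identifier wins.

\begin{corollary}\label{cor:rand}
Every set system has a randomized mechanism under which no manipulation increases an agent's expected profit. On every monopoly-free instance, and for every realization of its random choices, it hires a team, is individually rational, and pays only winners.
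\end{corollary}

\begin{proof}
Ignore elements that lie in no feasible set, and identifiers that hold nothing else. Run \RM{} with independent exponential offsets $\gamma(S)$ of mean $1$. For any reports, each feasible set is hired with positive probability. So each identifier $i$ wins with some probability $y_i>0$. Replace her retainer by a payment of $\mathbb E[\rho_iL_i]/y_i<\infty$, made only when she wins. This changes no expected profit under any reports. The incentive constraints follow by averaging Theorem~\ref{thm:ret} over $\gamma$.
\end{proof}

\section{Concluding remarks}

When agents can combine self-division and identifier splitting freely, a single minimal cut of size three rules out every standard false-name-proof mechanism. The auctioneer can respond by restricting ownership as in MP, by sometimes buying nothing as in AP, by paying losers, or by settling for incentives in expectation.

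Two questions remain. First, our characterizations do not cover every set system whose minimal cuts all have size two. A small open case is the system whose feasible sets are only the minimal vertex covers of a path on four nodes. Second, the mechanism of Corollary~\ref{cor:rand} pays an agent her expected retainer however high she bids. We do not know whether randomization still helps if an agent's expected payment must tend to zero as all her bids grow.

\end{document}
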